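# Exchangeability, Optimal Prediction and Jeffreys Prior: A Proof by Repeating the Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Hedayati and Bartlett concerns log-loss prediction with parametric models whose maximum likelihood estimator is asymptotically normal. It states that sequential normalized maximum likelihood is minimax optimal exactly when it is exchangeable, that this happens exactly when some Bayesian strategy is optimal, and that the prior is then Jeffreys prior. We give an elementary proof. Repeating a sequence raises its likelihood to a power, so an identity between maximized and integrated likelihoods extends to their square roots. Fatou's lemma then bounds the prior by Jeffreys prior from both sides. The proof needs no discretization, local limit theorem or de Finetti theorem, and it drops the hypothesis that the estimator has a density or lies on a lattice. Counterexamples show that the printed statement requires conditions at the boundary of the parameter set, and we prove it with such conditions added.

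**Index Terms.** Online Learning, Normalized Maximum Likelihood, Exchangeability, Jeffreys Prior, Hellinger Affinity

## I. Introduction

A forecaster under logarithmic loss announces a density for each outcome in turn, and is compared with the member of a parametric model that fits the whole sequence best. The worst-case regret is minimized by normalized maximum likelihood (NML) [11], which generally depends on the length of the game. Sequential normalized maximum likelihood (SNML) and Bayesian strategies do not; see [3] for background. Hedayati and Bartlett [7, Theorem III.2] give six equivalent conditions for these strategies to be exactly optimal.

For exponential families, their theorem has proofs that rest on de Finetti-type representations: one in [5], which uses [2], and one indicated by Harremoës [4]. The one-dimensional families that satisfy the conditions are classified in [1]. For general models, the only argument we know is that of [6, 7], which computes the limit of NML as the horizon grows. It covers the parameter set with shrinking cubes, moves the estimate to the center of its cube, approximates the probability of each cube by a normal density, and passes to a Riemann integral. These steps call for a local limit theorem and for uniform estimates, which convergence in distribution does not provide.

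We replace that computation by one exact identity and two one-sided bounds. If NML is Bayesian, the integrated likelihood is proportional to the maximized likelihood. Applying this to repeated sequences gives the same fact for all powers of the likelihood. The power $1/2$ yields a formula for the average Hellinger affinity, which bounds the prior from above. Asymptotic normality bounds it from below, and the bounds meet at Jeffreys prior. The only tools are Weierstrass approximation, vague compactness, Lebesgue differentiation and the convergence theorems of integration.

**What we prove is a corrected form of the theorem, because the printed form is false** (Examples IV.2 and IV.3). We add two boundary conditions. The first is vacuous for open parameter sets. The second is used only to pass from optimality of SNML to the existence of a prior. Both hold in all the examples of [7]. The conclusions are unchanged and hold for every sequence of every length.

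Several ingredients are borrowed. The proof of Theorem III.1 condenses the one in [7]. Lemma II.1 is classical (compare [13, Lemma 7.6]), and Lemma II.3 uses Wald's covering device [14]. The proportionality of integrated and maximized likelihood is exploited in [1], and Lemma II.2 resembles the argument that the deviance of a proper dispersion model is pivotal [8]. Lower bounds on the NML normalizer by the Jeffreys integral appear in [9, 12]. We have not seen identity (6), or its use to determine the prior, elsewhere.

## II. Definitions and Notation

Let $\Theta\subseteq\mathbb R^d$ be a Borel set. Let $p_\theta$, $\theta\in\Theta$, be probability densities with respect to a $\sigma$-finite measure $\lambda$ on $\mathcal X$, with $p_\theta(x)$ continuous in $\theta$ for every $x$. For finite sequences, $xy$ is the concatenation, $|x|$ the length, $x^t$ the first $t$ entries, and $p_\theta(x)=\prod_i p_\theta(x_i)$. We write $dy$ for $d\lambda^n(y)$.

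Prediction is conditional on a fixed, possibly empty, initial sequence $a$ of length $\ell$ (written $x^{m-1}$ in [7]). A *history* is a finite sequence that begins with $a$. Put
$$w(\theta)=p_\theta(a),\qquad \Theta_+=\{w>0\},\qquad M(x)=\sup_{\theta}p_\theta(x),\qquad Z_n=\int_{\mathcal X^{n-\ell}}M(ay)\,dy .$$
As in [7], all conditional distributions are assumed to be well defined. Thus $0<M(x)<\infty$ for every history, and $Z_n<\infty$. The sequence $Z_n$, $n\ge\ell$, is nondecreasing because $\int M(xy)\,dy\ge M(x)$.

We describe a strategy by the conditional density, given $a$, that it assigns to each history.

**Definition 1 (NML).** *The NML strategy is $q(x)=M(x)/Z_{|x|}$. It is horizon-independent if $\int_{\mathcal X^n}q(xy)\,dy=q(x)$ for all histories $x$ and all $n$, that is, if*
$$\int_{\mathcal X^n}M(xy)\,dy=Z_{|x|+n}\,q(x).\tag{1}$$

**Definition 2 (SNML).** *The SNML strategy is*
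$$p_{snml}(x)=\prod_{t=\ell+1}^{|x|}\frac{M(x^t)}{\int_{\mathcal X}M(x^{t-1}y)\,dy}.$$
*It is exchangeable if it is invariant under permutations of the entries that follow $a$.*

**Definition 3 (Bayesian).** *A prior is a measure $\pi$ on $\Theta$ with $0<\int w\,d\pi<\infty$. Its strategy is $\int p_\theta(x)\,d\pi\big/\int w\,d\pi$.*

**Definition 4 (Jeffreys prior).** *The Fisher information $I(\theta)$ is the covariance of the score $s_\theta=\nabla_\theta\log p_\theta$. Jeffreys prior is $j(\theta)\,d\theta$, where $j\propto\sqrt{\det I}$ is scaled to be the density of $N(0,I(\theta)^{-1})$ at the origin.*

This definition presupposes that the score exists. We allow either usual meaning: an ordinary derivative wherever $p_\theta(x)>0$, or a derivative in quadratic mean. As usual, the score is taken to have mean zero.

**Definition 5 (Asymptotic normality).** *The maximum likelihood estimator (MLE) is a sequence of measurable maps $\hat\theta_n:\mathcal X^n\to\Theta$. It is consistent at $\theta$ if, under $p_\theta$, it maximizes the likelihood with probability tending to one and converges to $\theta$ in probability. It is asymptotically normal if, at each interior point $\theta$, it is consistent and $\sqrt n(\hat\theta_n-\theta)\to N(0,I(\theta)^{-1})$ in distribution.*

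The next two conditions do not appear in [7]. Write $\rho(\theta,\theta')=\int\sqrt{p_\theta p_{\theta'}}\,d\lambda$ for the Hellinger affinity.

**Definition 6 (Negligible boundary).** *The boundary is negligible if the points of $\Theta$ outside its interior form a Lebesgue null set, and at each such point $\theta$ the MLE is consistent and $1-\rho(\theta,\theta')=O(|\theta'-\theta|^2)$. This holds whenever $\Theta$ is open.*

**Definition 7 (Coercive).** *The model is coercive if some history $c$ has a likelihood $v(\theta)=p_\theta(c)$ that is positive on $\Theta_+$ and vanishes at infinity, meaning that $\{v\ge\varepsilon\}$ is compact for every $\varepsilon>0$.*

We need three lemmas. The first is our only use of the score.

**Lemma II.1.** *If $I$ is continuous, then at each interior point $\theta$,*
$$\rho(\theta,\theta+t)\ge 1-\tfrac18\,t^\top I(\theta)t-o(|t|^2).\tag{2}$$

*Proof.* We have $2-2\rho=\int(\sqrt{p_{\theta+t}}-\sqrt{p_\theta})^2d\lambda$, so (2) is immediate for a derivative in quadratic mean. For an ordinary derivative, recall that an everywhere differentiable function with integrable derivative is the integral of that derivative [10, Theorem 7.21]. Applied on the intervals where $p_{\theta+ut}(x)>0$, this gives
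$$\big|\sqrt{p_{\theta+t}}-\sqrt{p_\theta}\big|\le\tfrac12\int_0^1|t^\top s_{\theta+ut}|\sqrt{p_{\theta+ut}}\,du .$$
By Cauchy–Schwarz, $2-2\rho\le\frac14\int_0^1t^\top I(\theta+ut)t\,du$. □

The second lemma is the main idea.

**Lemma II.2 (Repeating the data).** *Let $\pi$ be a measure on $\Theta_+$, and let $e$ be a history whose likelihood is positive on $\Theta_+$. Suppose that $\int p_\theta(x)\,d\pi=q(x)$ whenever $x$ begins with $e$. Then there is a function $\zeta:(0,\infty)\to(0,\infty]$ such that, for every nonempty history $x$ and every $s>0$,*
$$\int p_\theta(x)^s\,d\pi=\zeta(s|x|)\,M(x)^s.\tag{3}$$

*Proof.* For nonempty $x$ beginning with $e$, put $u_x(\theta)=(p_\theta(x)/M(x))^{1/|x|}\in[0,1]$. The hypothesis, applied to repetitions of $x$, says that $\int u_x^n\,d\pi=1/Z_n$ for every positive multiple $n$ of $|x|$.

If $x'$ is another such history and $N=|x||x'|$, then $u_x^N$ and $u_{x'}^N$ have the same finite moments of orders $1,2,\dots$. By Weierstrass approximation they have the same distribution on $(0,1]$ under $\pi$. Hence $\zeta(t)=\int u_x^t\,d\pi$ does not depend on $x$, which proves (3) for these histories.

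For any other history $x$, apply this with exponent $s/k$ to $e$ followed by $k$ copies of $x$. With $r(\theta)=p_\theta(e)/M(e)\in(0,1]$, we get
$$\int r^{s/k}p_\theta(x)^s\,d\pi=\zeta\big(s|x|+s|e|/k\big)\,\sup_{\Theta_+}r^{s/k}p_\theta(x)^s .$$
As $k\to\infty$, each of the three terms increases to the corresponding term of (3). □

**Lemma II.3.** *Suppose that NML is Bayesian, or that (1) holds and the model is coercive. Then $\log Z_n=o(n)$.*

*Proof.* Fix $\eta>0$. Call a relatively open set $B\subseteq\Theta_+$ *small* if $\int\sup_Bp_\theta\,d\lambda\le1+\eta$. In that case $\int_{\mathcal X^n}\sup_Bp_\theta(y)\,dy\le(1+\eta)^n$. Every point of $\Theta_+$ has a small neighborhood, by continuity and dominated convergence, since $\sup_Bp_\theta(y)\le M(ay)/\inf_Bw$. It suffices to show that $Z_n=O((1+\eta)^n)$.

If NML is Bayesian, some small $B$ has positive prior mass. Let $A_n=\{y\in\mathcal X^n:M(y)=\sup_Bp_\theta(y)\}$. Consistency gives $\liminf_n\int_{A_n}q(ay)\,dy>0$, while $\int_{A_n}q(ay)\,dy\le M(a)(1+\eta)^n/Z_{\ell+n}$.

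In the coercive case, take $0<\varepsilon<q(cc)/q(c)$ and cover $\{v\ge\varepsilon\}$ by finitely many small sets $B$. Then
$$M(ccy)\le\varepsilon M(cy)+M(c)^2\sum_B\sup_Bp_\theta(y).$$
Integrating with (1) and using the monotonicity of $Z_n$ gives $\big(q(cc)-\varepsilon q(c)\big)Z_{|c|+n}=O((1+\eta)^n)$. □

## III. Main Results

Theorem III.1 relates SNML to NML and needs no regularity. Theorem III.2 adds the Bayesian strategies. Two strategies are called equal if they agree on every history.

**Theorem III.1.** *SNML equals NML if and only if (1) holds, and if and only if SNML is exchangeable.*

*Proof.* If $p_{snml}=q$, then (1) holds because each factor of $p_{snml}$ integrates to one, and SNML is exchangeable because $M$ is symmetric. If (1) holds, the factors of $p_{snml}$ are $q(x^t)/q(x^{t-1})$, and their product is $q(x)$.

Suppose that SNML is exchangeable. By Definition 2, the ratio $p_{snml}(x)/M(x)$ does not depend on the last entry of $x$. By symmetry it depends on no entry after $a$. Normalization forces it to equal $1/Z_{|x|}$. □

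**Theorem III.2.** *Let $p_\theta(x)$ and $I(\theta)$ be continuous in $\theta$, let the MLE be asymptotically normal, and let the boundary be negligible. Assume that NML and the strategy of Jeffreys prior are well defined given $a$. Consider these statements.*

*(a) NML equals the Bayesian strategy of some prior.*

*(b) NML equals SNML.*

*(c) NML equals the Bayesian strategy of Jeffreys prior.*

*(d) SNML is exchangeable.*

*(e) SNML equals the Bayesian strategy of some prior.*

*(f) SNML equals the Bayesian strategy of Jeffreys prior.*

*Then (a), (c), (e) and (f) are equivalent, and they imply the equivalent statements (b) and (d). If the model is coercive, all six are equivalent.*

*Proof.* Theorem III.1 gives (b) ⇔ (d). It also gives (a) ⇒ (b) and (e) ⇒ (b), since Bayesian strategies are horizon-independent and exchangeable. Hence (a) ⇔ (e) and (c) ⇔ (f). Clearly (c) ⇒ (a). Two implications remain.

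**(b) ⇒ (a), for coercive models.** Take $c$ and $v$ from Definition 7, and put $e=ccc$. For each history $x$ beginning with $e$, we construct a measure $\pi_x$ on $\Theta_+$ such that
$$\int p_\theta(z)\,d\pi_x\le q(z)\ \text{ for every history } z,\quad\text{with equality for } z=x.\tag{4}$$

Given $k\ge2$, Lemma II.3 provides an $n\ge\ell$ with $Z_{n+k}\le(1+1/k)Z_n$. For $y\in\mathcal X^n$, let $\theta(y)$ be the first point of a fixed dense sequence in $\Theta_+$ at which $p_\theta(xy)\ge(1-1/k)M(xy)$. Let $\mu_k$ be the image of the measure $p_{\theta(y)}(y)\,dy/Z_n$ under $y\mapsto\theta(y)$. Then
$$\int p_\theta(z)\,d\mu_k=\frac1{Z_n}\int p_{\theta(y)}(zy)\,dy .$$
By (1), this is at most $(1+1/k)q(z)$ when $|z|\le k$, and at least $(1-1/k)q(x)$ when $z=x$.

In particular, the measures $v\mu_k$ have bounded mass for $k\ge|c|$. The space $\Theta_+=\{v>0\}$ is locally compact, so a subsequence converges vaguely to a measure that we write as $v\pi_x$. Integrals of nonnegative continuous functions can only drop in this limit, which gives the inequality in (4). Nothing is lost for $z=x$, because $p_\theta(x)/v$ is at most a constant times $v$ and so vanishes at infinity. This proves (4).

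Next we show that $\pi=\pi_e$ gives equality for all these $x$. The two sides of $\int p_\theta(ey)\,d\pi\le q(ey)$ both have integral $q(e)$ over $y\in\mathcal X^n$, so they agree almost everywhere. By (4),
$$\int p_\theta(ey)\,d\pi_x\le\int p_\theta(ey)\,d\pi\qquad\text{for every } n \text{ and almost every } y\in\mathcal X^n .$$
Multiply by $\varphi(\hat\theta_n(y))$, with $\varphi\ge0$ bounded and continuous, integrate over $y$, and let $n\to\infty$. Consistency gives $\int\varphi v^3d\pi_x\le\int\varphi v^3d\pi$. Thus $\pi_x\le\pi$, and
$$q(x)=\int p_\theta(x)\,d\pi_x\le\int p_\theta(x)\,d\pi\le q(x).$$

By Lemma II.2 with $s=1$, the integral $\int p_\theta(x)\,d\pi$ is proportional to $M(x)$ on all histories of any given length. By (4), $0<\int w\,d\pi\le1$. So $\pi$ is a prior, and its strategy is NML.

**(a) ⇒ (c).** Restrict the prior to $\Theta_+$ and scale it so that $\nu=w\pi$ is a probability measure. Then $\int p_\theta(x)\,d\pi=q(x)$ for every history. Let $G$ be the set of points of $\Theta_+$ interior to $\Theta$, and put
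$$\kappa_n=n^{-d/2}Z_n,\qquad \kappa=\liminf_n\kappa_n .$$
We show that $d\nu=\kappa^{-1}wj\,d\theta$, which gives (c).

*Lower bound.* Let $B$ be a ball about the origin, with volume $|B|$. A supremum is at least an average, so for $y\in\mathcal X^n$,
$$M(ay)\ge\frac{n^{d/2}}{|B|}\int_G w(\theta)\,p_\theta(y)\,\mathbf 1\{\sqrt n(\hat\theta_n(y)-\theta)\in B\}\,d\theta .$$
Multiply by $\varphi(\hat\theta_n(y))$, with $\varphi>0$ bounded and continuous, and integrate over $y$:
$$\frac{Z_{\ell+n}}{n^{d/2}}\int E_\theta\varphi(\hat\theta_n)\,d\nu\ \ge\ \int_G\frac{w(\theta)}{|B|}\,E_\theta\big[\varphi(\hat\theta_n)\mathbf 1\{\sqrt n(\hat\theta_n-\theta)\in B\}\big]\,d\theta .$$
The expectation on the left tends to $\varphi(\theta)$. The one on the right tends to $\varphi(\theta)$ times the $N(0,I(\theta)^{-1})$-probability of $B$. Fatou's lemma, applied first as $n\to\infty$ and then as $B$ shrinks, gives
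$$\kappa\int\varphi\,d\nu\ \ge\ \int_G\varphi\,wj\,d\theta .\tag{5}$$
In particular $\kappa>0$. For now we allow $\kappa=\infty$, with $1/\kappa=0$.

*Upper bound.* Lemma II.2 applies with $e=a$, and the case $s=1$ shows that $\zeta(N)=1/Z_N$ for integers $N>\ell$. Take $s=1/2$ and $x=aay$, with $y\in\mathcal X^{2n}$ and $N=\ell+n$:
$$\int\sqrt{p_\theta(y)}\,d\nu=\frac{\sqrt{M(aay)}}{Z_N}.$$
Square this and integrate over $y$, using (1) and $q(aa)=\int w\,d\nu$. The result is the exact identity
$$\iint\rho(\theta,\theta')^{2n}\,d\nu(\theta')\,d\nu(\theta)=\frac{Z_{2N}}{Z_N^2}\int w\,d\nu .\tag{6}$$

We claim that $\liminf\kappa_{2N}/\kappa_N^2\le1/\kappa$. Otherwise choose $\beta$ strictly between the two sides. For all large $N$ we then have $\beta\kappa_N>1$ and $\beta\kappa_{2N}\ge(\beta\kappa_N)^2$. Iterating makes $Z_{2^iN}$ grow exponentially in $2^i$, contrary to Lemma II.3.

Put $F_n(\theta)=(n/2)^{d/2}\int\rho(\theta,\theta')^{2n}\,d\nu(\theta')$. Since $(n/2)^{d/2}Z_{2N}/Z_N^2\sim\kappa_{2N}/\kappa_N^2$, identity (6) and Fatou's lemma give
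$$\int\liminf_nF_n\,d\nu\ \le\ \frac1\kappa\int w\,d\nu<\infty .\tag{7}$$

Write $\nu=f\,d\theta+\nu_s$, with $\nu_s$ singular and $f=0$ off $G$. We use two standard facts [10, Theorems 7.7 and 7.15]: Lebesgue-almost every point is a Lebesgue point of $f$, and $r^{-d}\nu_s\{\theta':|\theta'-\theta|<r\}\to\infty$ as $r\to0$ for $\nu_s$-almost every $\theta$.

For fixed $\theta$ and large $n$, (2) and Definition 6 keep $\rho(\theta,\theta')^{2n}$ bounded away from zero on $|\theta'-\theta|<n^{-1/2}$. So $F_n\to\infty$ at $\nu_s$-almost every point, and (7) forces $\nu_s=0$.

At a Lebesgue point $\theta\in G$, substitute $\theta'=\theta+h/\sqrt n$. By (2), $\rho^{2n}\ge e^{-h^\top I(\theta)h/4}-o(1)$, uniformly for $|h|\le R$. Letting $n\to\infty$ and then $R\to\infty$ gives
$$\liminf_nF_n(\theta)\ \ge\ 2^{-d/2}f(\theta)\int e^{-h^\top I(\theta)h/4}\,dh=\frac{f(\theta)}{j(\theta)} .$$
Therefore (7) implies
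$$\int_G\Big(\frac fj-\frac w\kappa\Big)f\,d\theta\le0.\tag{8}$$

*Conclusion.* Since $f$ is a probability density, (8) shows that $\kappa<\infty$. Then (5) says that $f\ge wj/\kappa>0$ almost everywhere on $G$. The integrand in (8) is therefore nonnegative, so it vanishes, and $f=wj/\kappa$ almost everywhere. □

## IV. Examples

**Example IV.1.** A model with compact $\Theta$ is coercive, with $c=a$. In general, since $w$ is bounded, it suffices to append to $a$ one sequence whose likelihood is positive and vanishes at infinity. The sequence $(0,1)$ serves for the Bernoulli model on $(0,1)$, and for the Gaussian model with unknown mean and variance. The sequence $(1,-1)$ serves for the asymmetric Student model of [7]. These three parameter sets are open, so all six statements are equivalent in every example of [7].

**Example IV.2.** Coercivity cannot simply be omitted. Let $p_\theta=N(\theta,1)$ and $a=(0)$. For $\Theta=\mathbb R$, the ratio $\int p_\theta(x)\,d\theta/M(x)$ depends only on $|x|$, so all six statements hold. Both sides of (6) equal $(n+1)^{-1/2}$.

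Now let $C\subset[1,2]$ be compact and nowhere dense, with positive Lebesgue measure, and take $\Theta=\mathbb R\setminus C$. This set is open and dense, so $M$ is unchanged and (b) still holds. Let $\hat\theta_n$ be the sample mean, shifted by $2$ when the mean falls in $C$. It has a density and is asymptotically normal. As in the Bernoulli example of [7], a maximizer exists with probability tending to one.

Statement (c) would require the ratio
$$\frac{\int_\Theta p_\theta(ay)\,d\theta}{\int_{\mathbb R}p_\theta(ay)\,d\theta}=1-N(y/2,\,1/2)(C)$$
to be constant in $y\in\mathbb R$. But it is less than one and tends to one as $y\to\infty$.

**Example IV.3.** The negligible boundary cannot simply be omitted either, even when every sequence has a maximizer. With the same $C$ and $a$, let $\Theta=(0,\infty)\cup(-C)$ and $p_\theta=N(\log|\theta|,1)$. The model is coercive, and $I(\theta)=\theta^{-2}$ is continuous. The exponential of the sample mean always maximizes the likelihood, has a density, and is asymptotically normal at every interior point.

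Statements (a) and (b) hold, with the prior $d\theta/\theta$ on $(0,\infty)$. Jeffreys prior, however, counts the means in $\log C$ twice. The corresponding ratio is $1+N(y/2,\,1/2)(\log C)$, which is not constant, so (c) fails.

## V. Discussion

The proof never computes the limit of NML for a general model. It uses exact optimality on repeated sequences, after which pointwise limits and Fatou's lemma suffice.

The limit computation in [7] also needs a boundary condition, even when every history has a unique maximizer. That computation does not use (b), so it would identify the limit of NML with the Jeffreys strategy for every model considered there. Take the Bernoulli model with $a=(1,0)$, and delete from $(0,1)$ a compact set of irrationals of positive measure. NML is unchanged, because all maximizers are rational. The Jeffreys strategy changes, because it determines the moments of the posterior. So the asserted limit cannot be correct for both models.

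We do not know whether (b) implies (a) without coercivity when $\Theta$ is open and every sequence has a maximizer.
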